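# Maximum Likelihood Learning Against All Fast-Mixing Ising Parameter Sets via One Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood learning of an Ising model is tractable over a convex parameter set on which Gibbs sampling mixes quickly. This paper asks which set to use, and how much likelihood a better set, convex or not, could recover. The answer rests on a converse to the spectral conditions for mixing: if a coupling matrix $J$ has a relaxation time of at most $\tau$ sweeps under every external field, then $\lambda_{\max}(J)\le 2\log 2\tau$. Nothing is assumed about the graph, or about the signs and strengths of the couplings.

Using this, one explicit convex set with $\tau\le2$ is shown to compete with every fast-mixing set that leaves the fields free. On any dataset, it achieves an $\Omega(1/\log 2\tau)$ fraction of their log-likelihood gain over the uniform distribution, whatever the number $N$ of variables. The same holds for the gain over the independent model if the variances are bounded below, or if the competitor is bipartite or ferromagnetic. In the latter case, the ratio is optimal among convex fast-mixing sets that treat the variables symmetrically. Trees, Dobrushin-type sets and the spectral ball can lose factors of order $N$, $\sqrt N$ and $\log N$, even against $\tau=2$.

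## 1 Introduction

Recovering the parameters of a binary pairwise model from its sufficient statistics is intractable unless RP = NP [2, 15]. The usual remedy is to maximize the likelihood over a smaller set. Chow and Liu [3] use trees. Domke [5] shows that any convex set will do, provided that one can project onto it and that Markov chain Monte Carlo mixes quickly throughout it.

That guarantee compares the learned model only with others in the same set, which leaves two concerns. First, the available sets come from sufficient conditions for mixing, and these might be far from necessary. Second, the algorithm needs convexity, while the user needs only a model that can be sampled. In either case, some other fast-mixing model might explain the data much better.

This paper compares against all fast-mixing sets at once. The only restriction is that the set constrains the couplings and not the fields, as the Gibbs sampling conditions in [5] do. Following Karger and Srebro's work on bounded treewidth [11], approximation is measured by the gain in log-likelihood over a baseline. The data are arbitrary, and the model need not be well specified.

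The argument has three steps. Fast mixing is first shown to bound the top eigenvalue of the coupling matrix. Under such a bound, the Ising likelihood is comparable to a Gaussian likelihood. Finally, taking the square root of the Gaussian precision matrix keeps half of its gain and produces couplings that mix quickly. The first two steps are proved by a maximum principle on the cube of mean vectors.

## 2 Setup

The model is
$$p_{J,h}(x)=\exp\big(\tfrac12x^TJx+h\cdot x-A(J,h)\big),\qquad x\in\{-1,1\}^N,$$
where $J$ is always symmetric with zero diagonal. The data distribution, for example the empirical distribution of a dataset, is arbitrary except that no variable is constant. The main symbols are as follows.

- $\mu,\Sigma,\bar X$ - mean, covariance and correlation matrix of the data
- $\kappa=\min_i(1-\mu_i^2)$ - smallest variance in the data
- $f(J,h)$ - average negative log-likelihood
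- $g_0(J)=f(0,0)-\min_hf(J,h)$ - gain over the uniform distribution, where the algorithm of [5] starts
- $g(J)=\min_hf(0,h)-\min_hf(J,h)$ - gain over the best independent model
- $G_0(\mathcal J),G(\mathcal J)$ - suprema of $g_0$ and $g$ over a set $\mathcal J$ of couplings
- $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \langle\cdot,\cdot\rangle,\ \circ$ - spectral (or Euclidean) norm, Frobenius norm, trace inner product, entrywise product

The **relaxation time** $\tau(J,h)\ge1$ is the smallest $\tau$ such that, under $p_{J,h}$, every function $\varphi$ satisfies
$$\mathbb V[\varphi]\le\tau\sum_i\mathbb E\,\mathbb V[\varphi\mid x_{-i}].\tag{1}$$
Equivalently, random-scan Gibbs sampling has spectral gap $1/(N\tau(J,h))$. Define
$$\tau(J)=\sup_h\tau(J,h),\qquad \mathcal F_\tau=\{J:\tau(J)\le\tau\}.$$
Let $\mathcal F_\tau^\pm$ consist of those $J\in\mathcal F_\tau$ that are entrywise nonnegative or satisfy $-J\in\mathcal F_\tau$. This includes every bipartite $J\in\mathcal F_\tau$, since flipping the spins on one side turns $J$ into $-J$.

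The set proposed for learning is
$$\mathcal J_\star=\Big\{J:\ \lambda_{\max}(J)\le\epsilon,\quad \sum_jJ_{ij}^2\le\epsilon\ \text{ for all }i\Big\}.$$
Here and throughout, $\epsilon>0$ is a sufficiently small absolute constant. The set is convex, and projection onto it is a semidefinite program.

## 3 Background

### 3.1 Fast-Mixing Parameter Sets

Domke [5] assumes that, for all parameters in a set $\Theta$, the chain is within total variation distance $C\alpha^v$ of stationarity after $v$ steps. For Gibbs sampling this implies $\tau(J,h)\le\tau:=1/(N(1-\alpha))$. If $\Theta$ is closed and convex and contains every independent model $(0,h)$, then it has the form $\mathcal J\times\mathbb R^N$, and so $\mathcal J\subseteq\mathcal F_\tau$. Thus $\mathcal F_\tau$ contains the couplings of all such sets.

The norm conditions used in [5, 6] follow Hayes [10], and require the matrix of absolute values $|J_{ij}|$ to have norm less than one. Eldan, Koehler and Zeitouni [7] prove that $\tau(J)\le1/(1-w)$ whenever $w=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Mikulincer and Sohn [14] allow one large negative eigenvalue. Wang [18] proves a two-spin inequality that is used below, and reports a criterion $\lambda_{\max}(\tanh J)<1$ due to Guo and Zhang (see also [9]). Fast mixing on $\mathcal J_\star$ follows from either of these last two results, and is not claimed as new.

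### 3.2 Converses

Less is known in the other direction. Kunisky [12] and Galanis et al. [8] give hardness results for particular matrices just beyond $w=1$. Slow mixing has also been proved for specific random ensembles [14]. Ding and Peres [4] give a lower bound of order $N\log N$ steps for all ferromagnets, which does not grow with the couplings.

The closest general converse is that of Anari et al. [1], who show that a spectral gap implies spectral independence. That result bounds the correlations of the model, linearly in $\tau$. The result below bounds its parameters, logarithmically in $\tau$.

## 4 Main Results

This section gives statements and proof sketches. Complete proofs are in the appendix.

### 4.1 A Necessary Condition for Fast Mixing

**Theorem 1.** *Every coupling matrix satisfies*
$$\lambda_{\max}(J)\le2\log\big(2\tau(J)\big).$$
*Also, $\lambda_{\max}(J)\le2\log(4\tau_0)$, where $\tau_0$ is the largest zero-field relaxation time of a principal submatrix of $J$.*

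*Proof sketch.* Applying (1) to a single spin shows that inserting this spin raises the free energy by at most $\log2\tau$. Take the free energy at mean $m$, subtract $\frac12m^TJm$, and add slightly more than $\log(2\tau)\Vert m\Vert^2$. The result cannot be minimized on the boundary of $[-1,1]^N$. The second-order condition at an interior minimum gives the bound. ∎

A single edge of weight $\lambda>0$ has $\tau(J)=(1+e^{2\lambda})/2$. So, for large $\tau$, the first bound is tight up to a factor of four.

### 4.2 Comparison with a Gaussian

Theorem 1 leaves room for negative eigenvalues of order $N$. The following comparison shows how much likelihood they can contribute. For $m\in[-1,1]^N$, let
$$\Phi_J(m)=\max\big\{\mathbb E_\nu[\tfrac12x^TJx]+\mathrm{Ent}(\nu):\ \mathbb E_\nu[x]=m\big\},$$
$$R_J(m)=\Phi_J(m)-\tfrac12m^TJm-\Phi_0(m),$$
where $\mathrm{Ent}$ is Shannon entropy. Thus $R_J\ge0$ is the error of the mean-field approximation at $m$. With $D=\mathrm{diag}(1-m_i^2)$ and $\tilde J=D^{1/2}JD^{1/2}$, define
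$$\rho_K(m)=\max_X\Big\{\tfrac12\langle\tilde J,X\rangle+\tfrac K2\log\det X\Big\},$$
where $X$ ranges over positive definite matrices with unit diagonal. For $K=1$, this is the Gaussian correction in the approximation of Opper and Winther [16].

**Lemma 2.** *If $\lambda_{\max}(J)\le\epsilon$, then $\rho_2\le R_J\le\rho_{1/2}$ on all of $[-1,1]^N$.*

*Proof sketch.* The inverse of $-\nabla^2\Phi_J$ is a covariance matrix with diagonal $D$, so its normalized trace is exactly $N$. Replacing $R_J$ by $\rho_2$ makes this trace too large, and replacing it by $\rho_{1/2}$ makes it too small. A largest violation of either inequality must therefore lie on the boundary, where induction applies. ∎

### 4.3 A Universal Convex Set

**Theorem 3.** *We have $\mathcal J_\star\subseteq\mathcal F_2$. Moreover, with $c=\epsilon/64$, every data distribution and every $\tau\ge1$ satisfy*

$$\text{(a)}\quad G_0(\mathcal J_\star)\ge\frac{c}{\log2\tau}\,G_0(\mathcal F_\tau),$$

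$$\text{(b)}\quad G(\mathcal J_\star)\ge\frac{c\,\kappa}{\log2\tau}\,G(\mathcal F_\tau),$$

$$\text{(c)}\quad G(\mathcal J_\star)\ge\frac{c}{\log2\tau}\,G(\mathcal F^\pm_\tau).$$

*Proof sketch.* Scale the competitor until its top eigenvalue is at most $\epsilon$. By Theorem 1 and concavity, this costs a factor $O(\log2\tau)$. Lemma 2 then bounds its gain by that of a Gaussian whose precision matrix $P$ has diagonal close to one. The squared row norms of $P^{1/2}$ are the diagonal entries of $P$, which yields the row constraint in $\mathcal J_\star$. The other half of Lemma 2 converts back to an Ising model. ∎

**Corollary 4.** *Given $n$ data points, one can find $(J,h)$ with $J\in\mathcal J_\star$ such that, with probability $1-\delta$,*
$$f(0,0)-f(J,h)\ge\frac{c}{\log2\tau}\,G_0(\mathcal F_\tau)-\eta\qquad\text{for all }\tau\ge1.$$
*This takes $\mathrm{poly}(N,\log n,1/\eta,\log(1/\delta))$ Gibbs updates and projections. The same output satisfies the analogues of (b) and (c).*

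### 4.4 Lower Bounds

The logarithm in Theorem 3(c) is a cost of convexity. It remains even if the convex set is allowed an exponential relaxation time.

**Theorem 5.** *Let $N\ge8$ be a multiple of four, and let $\tau\ge e^3$. There is a data distribution with $G(\mathcal F_\tau^\pm)>0$ for which the following holds. If $\mathcal J$ is convex, invariant under permutations of the variables, and satisfies $\tau(J,0)\le e^N$ throughout, then*
$$G(\mathcal J)\le\frac{32}{\log\tau}\,G(\mathcal F_\tau^\pm).$$

*Proof sketch.* The data consist of pairs of rare events that occur together. Fitting them requires strong couplings on a matching. Averaging over matchings produces a mean-field model at low temperature. ∎

Theorem 3(a) also needs some power of the logarithm.

**Theorem 6.** *There is a constant $a>0$ such that, for arbitrarily large $\tau$, some dataset satisfies $0<G_0(\mathcal J_\star)\le(\log\tau)^{-a}G_0(\mathcal F_\tau)$.*

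## 5 Discussion

Together with [7], Theorem 1 gives, for $\tau\ge2$,
$$\{\Vert J\Vert\le\tfrac14\}\ \subseteq\ \mathcal F_\tau^\pm\ \subseteq\ \{\Vert J\Vert\le2\log2\tau\}.$$
On bipartite graphs, then, the set of all fast-mixing couplings is a spectral ball up to a logarithmic dilation. In particular, polynomial relaxation under all fields implies relaxation in two sweeps at $O(\log N)$ times the temperature.

For general graphs, Theorem 3 gives the corresponding statement about likelihood. No future condition guaranteeing $\tau=O(1)$ under all fields can improve $G_0$ over $\mathcal J_\star$ by more than a constant factor. Allowing polynomial mixing can improve it by at most $O(\log N)$.

The proof also gives a bound that can be read from the data. By (7) below, $G(\mathcal F_\tau)\le-(2/\epsilon)\log(2\tau)\log\det\bar X$.

## 6 Example

The earlier sets do not satisfy Theorem 3, even against $\mathcal J_\star\subseteq\mathcal F_2$. Both examples below have $\mu=0$, so $g=g_0$ and $\kappa=1$. They use the identity $g(J)=\frac12\langle J,\Sigma\rangle-R_J(\mu)$, recorded as (3) in the appendix.

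**Many weak correlations.** Let $N=2n$, let $H$ be an $n\times n$ Hadamard matrix, and let $x=(\mathrm{sign}\,z,\ \mathrm{sign}\,H^Tz)$ for a standard Gaussian vector $z$. Correlations vanish within each half. Across the halves they equal $rH_{ij}$, where
$$r=\tfrac2\pi\arcsin n^{-1/2}\in\big[\tfrac{2}{\pi\sqrt n},\tfrac1{\sqrt n}\big].$$
Placing couplings $\epsilon H/\sqrt n$ across the halves gives a member of $\mathcal J_\star$. Since $\cosh t\le e^{t^2/2}$, it has $R_J(0)\le\epsilon^2n/2$, and its gain is $\Omega(N)$.

The norm conditions of [5] imply $\sum_{ij}|J_{ij}|\le N$, so they allow a gain of at most $\sqrt n$. The gain of a tree is at most a sum of $N-1$ mutual informations [3], which is at most $(N-1)r^2\le2$.

**A balance constraint.** Let $N$ be even, and let the data be uniform on $\{\sum_ix_i=0\}$. The absolute eigenvalues of $\Sigma-I$ sum to two, so $g(J)\le\Vert J\Vert$. The condition of [7] therefore allows a gain of at most one.

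The matrix with all couplings equal to $-w=-\epsilon/\sqrt N$ lies in $\mathcal J_\star$. Its gain is
$$-\log\mathbb E_{\mathrm{unif}}\,e^{-w(\sum_ix_i)^2/2}\ \ge\ -\log\frac{1+\sqrt{2\pi/w}}{\sqrt N}=\tfrac14\log N-O(1).$$

## 7 Conclusions

The analysis has several limitations. The constants are not optimized, and the guarantees concern a fraction of the gain rather than a small additive error. Some freedom in the fields is necessary, since every $J$ mixes quickly in a strong enough field. Samplers with nonlocal moves are not covered.

Only part (c) of Theorem 3 is shown to have the optimal dependence on $\tau$. For part (a), the worst-case loss lies between $(\log\tau)^a$ and $O(\log\tau)$. This paper does not determine whether the factor $\kappa$ in part (b) can be avoided by another convex set.

# Appendix

## A Preliminary Results

We use the standard duality for exponential families [17, Chapter 3]. The function $\Phi_J$ is concave, and
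$$\Phi_J(m)=\inf_h\{A(J,h)-h\cdot m\}.$$
In the open cube it is smooth, and $-\nabla^2\Phi_J(m)$ is the inverse covariance of the Ising model with couplings $J$ and mean $m$. It is continuous on the closed cube, being concave and upper semicontinuous on a polytope.

Write $J_{-i}$ for $J$ with variable $i$ deleted. If $m_i=\pm1$, then $x_i$ is constant under every feasible $\nu$, so
$$R_J(m)=R_{J_{-i}}(m_{-i}).\tag2$$
Duality also gives $\min_hf(J,h)=\Phi_J(\mu)-\frac12\langle J,\Sigma+\mu\mu^T\rangle$. Hence
$$g(J)=\tfrac12\langle J,\Sigma\rangle-R_J(\mu),\qquad g_0(J)=g(J)+I_0,\tag3$$
where $I_0=N\log2-\Phi_0(\mu)$ lies between $\frac12\Vert\mu\Vert^2$ and $\Vert\mu\Vert^2$.

Since $f$ is jointly convex, $g$ is concave. As $g(0)=0$, we have $g(sJ)\ge s\,g(J)$ for $s\in[0,1]$.

## B The Necessary Condition

**Lemma 7.** *Suppose that for every $i$ and every $h'\in\mathbb R^{N-1}$ there is an $h_i$ with*
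$$A(J,(h_i,h'))\le A(J_{-i},h')+\Lambda.$$
*Then $\lambda_{\max}(J)\le2\Lambda$.*

*Proof.* Let $\Psi_J(m)=\Phi_J(m)-\frac12m^TJm$. If $m_i=0$, then for every $h'$,
$$\Phi_J(m)\le A(J,(h_i,h'))-h'\cdot m_{-i}\le\Lambda+A(J_{-i},h')-h'\cdot m_{-i}.$$
Taking the infimum over $h'$ and using (2),
$$\Psi_J(m)\le\Lambda+\Psi_{J_{-i}}(m_{-i})=\Lambda+\Psi_J(m\pm e_i).$$

Fix $\Lambda'>\Lambda$, and let $m^*$ minimize $\Psi_J(m)+\Lambda'\Vert m\Vert^2$ over the closed cube. If some $m_i^*$ were $\pm1$, setting it to zero would change the objective by at most $\Lambda-\Lambda'<0$. So $m^*$ is interior, and
$$\nabla^2\Phi_J(m^*)-J+2\Lambda'I\succeq0.$$
Since $\Phi_J$ is concave, $J\preceq2\Lambda'I$. Let $\Lambda'\downarrow\Lambda$. ∎

**Proof of Theorem 1.** Fix $i$ and $h'$, and choose $h_i$ so that $\mathbb E[x_i]=0$. Let $b=(J_{ij})_{j\ne i}$ and $\ell=h_i+b\cdot x_{-i}$. Applying (1) to $\varphi=x_i$ gives
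$$\frac1{\tau(J,h)}\le\mathbb E[\mathrm{sech}^2\ell]\le\mathbb E[\mathrm{sech}\,\ell]=2e^{A(J_{-i},h')-A(J,h)}.\tag4$$
The equality holds because summing over $x_i$ produces the factor $2\cosh\ell$. Thus Lemma 7 applies with $\Lambda=\log2\tau(J)$.

For the second claim we use duplicated variables, as in [13]. For $U\not\ni i$, let $Z_U(u)$ be the partition function on $U$ with couplings $J$ and field $u$. The zero-field model on $U\cup\{i\}$ has $\mathbb E[x_i]=0$ and partition function $2Z_U(b)$. Applying (4) to it gives $Z_U(b)\le\tau_0Z_U(0)$.

Let $W(u)$ be the partition function of $J_{-i}/2$ with field $u$. Write a pair of its configurations as $z+y$ and $z-y$, where $y,z\in\{0,\pm1\}^{N-1}$ have complementary supports $U$ and $U^c$. The cross terms cancel, so
$$W(h'+\tfrac b2)\,W(h'-\tfrac b2)=\sum_UZ_{U^c}(2h')Z_U(b)\le\tau_0\sum_UZ_{U^c}(2h')Z_U(0)=\tau_0W(h')^2.$$
The partition function of $J/2$ is $e^{h_i}W(h'+\frac b2)+e^{-h_i}W(h'-\frac b2)$. Its minimum over $h_i$ is therefore at most $2\sqrt{\tau_0}\,W(h')$. Lemma 7 gives $\lambda_{\max}(J/2)\le\log4\tau_0$. ∎

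## C The Gaussian Comparison

**Proof of Lemma 2.** If $J=0$, then $R_J=\rho_K=0$. This includes the case $N=1$. Assume $J\ne0$, fix $K\in\{\frac12,2\}$, and let
$$u(m)=\tfrac12m^TJm+\Phi_0(m)+\rho_K(m).$$
In Steps 1–4, $m$ is an interior point, $d_i=1-m_i^2$ and $M=\mathrm{diag}(m)$. All implicit constants are absolute.

*Step 1: the maximizer.* The maximizer $X$ in $\rho_K$ is unique, and is smooth in $m$ by the implicit function theorem. Stationarity says that
$$P:=X^{-1}=Y-\tilde J/K,\qquad Y=\mathrm{diag}(P_{ii}).$$
We have $P_{ii}\ge1/X_{ii}=1$. Since $\tilde J\preceq\epsilon D$, it follows that $P\succeq Y-2\epsilon D\succeq I-2\epsilon D$. Inverting these inequalities and using $X_{ii}=1$ gives
$$P\succeq(1-2\epsilon)I,\qquad P_{ii}\le1+2\epsilon,\qquad X\preceq I+4\epsilon D.\tag5$$
The matrix $B=I+4\epsilon D-X$ satisfies $0\preceq B\preceq2I$ and $B_{ii}=4\epsilon d_i$. Therefore
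$$|X_{ij}|\le4\epsilon\sqrt{d_id_j}\quad(i\ne j),\qquad\sum_{j\ne i}X_{ij}^2\le(B^2)_{ii}\le8\epsilon d_i.\tag6$$
Put $\Delta=\Vert X-I\Vert_F$. This is positive, because $X=I$ would force $J=0$.

*Step 2: the Hessian.* Let $V=D^{1/2}XD^{1/2}$ and $w_i=P_{ii}/d_i$. Then $V^{-1}=\mathrm{diag}(w)-J/K$ and
$$\rho_K=\tfrac12\langle J,V\rangle+\tfrac K2\log\det V-\tfrac K2\sum_i\log d_i.$$
Since $V_{ii}=d_i$, differentiation gives $\partial\rho_K/\partial d_i=\frac K2(w_i-1/d_i)$ and $\partial d_i/\partial w_j=-V_{ij}^2$. Hence
$$\nabla_d^2\rho_K=\tfrac K2D^{-1}\big(I-(X\circ X)^{-1}\big)D^{-1}.$$
By the chain rule and $\nabla^2\Phi_0=-D^{-1}$,
$$-D^{1/2}\,\nabla^2u\,D^{1/2}=I-\tilde J+K(Y-I)-E=(1-K)I+KP-E,$$
where
$$E=2K\,MD^{-1/2}\big(I-(X\circ X)^{-1}\big)D^{-1/2}M.$$

*Step 3: the error term.* Let $F=X\circ X-I$ and $E_0=D^{-1/2}FD^{-1/2}$. By (6), every vector $v$ satisfies
$$|v^TFv|\le\sum_iv_i^2\sum_jF_{ij}\le8\epsilon\,v^TDv.$$
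So $\Vert F\Vert$ and $\Vert E_0\Vert$ are at most $8\epsilon$. The entrywise bound in (6) gives $\Vert E_0\Vert_F\le4\epsilon\Delta$. Now
$$E=2K\,M\big(E_0-E_0D^{1/2}(I+F)^{-1}D^{1/2}E_0\big)M.$$
Since $E_0$ has zero diagonal,
$$\Vert E\Vert=O(\epsilon),\qquad\Vert E\Vert_F=O(\epsilon\Delta),\qquad|\mathrm{tr}\,E|=O(\epsilon^2\Delta^2).$$

*Step 4: the trace.* Let $T=((1-K)I+KP)^{-1}$. An eigenvalue $\xi\in(0,\frac32]$ of $X$ corresponds to the eigenvalue $t=\xi/\omega$ of $T$, where $\omega=K+(1-K)\xi\in[\frac12,2]$. We have
$$t-1=\frac{K(\xi-1)}{\omega}=K(\xi-1)+K(K-1)\frac{(\xi-1)^2}{\omega}.$$
Thus $0\prec T\preceq3I$ and $\Vert T-I\Vert_F\le4\Delta$. The linear terms sum to zero because $\mathrm{tr}\,X=N$. So $\mathrm{tr}\,T-N$ has the sign of $K-1$, and absolute value at least $\Delta^2/8$.

For small $\epsilon$, the matrix $\hat T=(T^{-1}-E)^{-1}$ satisfies $0\prec\hat T\preceq4I$. From the identity $\hat T=T+TET+TE\hat TET$,
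$$\mathrm{tr}\,\hat T-\mathrm{tr}\,T=\mathrm{tr}\,E+\langle T^2-I,E\rangle+O(\Vert E\Vert_F^2)=O(\epsilon\Delta^2).$$
Consequently, at every interior point, $\hat T=(-D^{1/2}\nabla^2u\,D^{1/2})^{-1}$ has trace greater than $N$ if $K=2$, and less than $N$ if $K=\frac12$.

*Step 5: the maximum principle.* The function $u-\Phi_J=\rho_K-R_J$ is continuous on the closed cube. If $m_i=\pm1$, then row $i$ of $\tilde J$ vanishes. Also $\det X\le\det X_{-i}$, with equality when $i$ is uncorrelated with the rest. So $\rho_K$ reduces on this face to the corresponding function for $J_{-i}$. By (2) and induction on $N$, both claimed inequalities hold on the boundary.

In the interior, $X_m=(-D^{1/2}\nabla^2\Phi_J\,D^{1/2})^{-1}$ is a correlation matrix, and has trace $N$.

If $\rho_2-R_J$ were positive somewhere, it would have an interior maximum. There $\nabla^2u\preceq\nabla^2\Phi_J$, so $\hat T\preceq X_m$, contradicting $\mathrm{tr}\,\hat T>N$. Likewise, at a positive maximum of $R_J-\rho_{1/2}$ we would have $X_m\preceq\hat T$, contradicting $\mathrm{tr}\,\hat T<N$. ∎

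## D The Universal Set

### D.1 Mixing

Fix $J\in\mathcal J_\star$, a field $h$ and a function $\varphi$. Let $\Pi_i\varphi=\varphi-\mathbb E[\varphi\mid x_{-i}]$ and $t_i=\mathbb E[x_i\mid x_{-i}]$. Let $\partial_i\varphi$ be half the difference between the values of $\varphi$ at $x_i=1$ and $x_i=-1$, and set $a_i=(1-t_i^2)\partial_i\varphi$. Then
$$\mathcal E_i:=\mathbb E[(\Pi_i\varphi)^2]=\mathbb E[(1-t_i^2)(\partial_i\varphi)^2]\ge\mathbb E[a_i^2].$$

Wang's inequality [18, Lemma 3.4], averaged over the remaining spins, is the following. There are absolute constants $\delta_0,C_0>0$ such that, whenever $\beta=\tanh J_{ij}$ satisfies $|\beta|\le\delta_0$,
$$\mathbb E[\Pi_i\varphi\,\Pi_j\varphi]\ge-\beta\,\mathbb E[a_ia_j]-2\beta^2\,\mathbb E[t_ia_it_ja_j]-C_0|\beta|^3(\mathcal E_i+\mathcal E_j).$$
The right side is at least $-J_{ij}\mathbb E[a_ia_j]-O(J_{ij}^2)(\mathcal E_i+\mathcal E_j)$. Summing over $i\ne j$ and using both constraints in $\mathcal J_\star$,
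$$\mathbb E\Big[\Big(\sum_i\Pi_i\varphi\Big)^2\Big]\ge(1-O(\epsilon))\sum_i\mathcal E_i\ge\tfrac12\,\mathbb E\Big[\varphi\sum_i\Pi_i\varphi\Big].$$
So every nonzero eigenvalue of $\sum_i\Pi_i$ is at least $\frac12$, which means $\tau(J,h)\le2$.

### D.2 Likelihood

In this subsection $m=\mu$, so that $D=\mathrm{diag}(d_i)$ holds the variances of the data.

**Lemma 8.** *Let $\lambda_{\max}(J)\le\epsilon$ and $\gamma\in(0,1]$, and let $S=\{i:d_i<\gamma\}$. Then*
$$g(J)\le\frac{16}{\gamma}\,G(\mathcal J_\star)+2|S|.$$

*Proof.* For positive definite $P$, let $\Gamma(P)=\log\det P-\langle P-I,\bar X\rangle$. This function is concave, and $\Gamma(I)=0$.

Take $X=P^{-1}$ to be the maximizer in $\rho_2(\mu)$. Since $\bar X-X$ has zero diagonal, (3) and Lemma 2 give
$$g(J)\le\tfrac12\langle\tilde J,\bar X-X\rangle-\log\det X=\langle P,X-\bar X\rangle+\log\det P=\Gamma(P).\tag7$$

Conversely, for positive definite $Q$, define $J'_{ij}=-Q_{ij}/(2\sqrt{d_id_j})$ for $i\ne j$. If $\lambda_{\max}(J')\le\epsilon$, the other half of Lemma 2 gives
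$$g(J')\ge\tfrac14\min_X\big\{\langle Q,X-\bar X\rangle-\log\det X\big\}\ge\tfrac14\Gamma(Q).\tag8$$
The last step drops the constraint on the diagonal of $X$. It remains to construct $Q$ from $P$.

*Removing $S$.* Let $U=S^c$ and $P'=P_{UU}-P_{US}P_{SS}^{-1}P_{SU}$. Write $\Gamma_U$ for $\Gamma$ with $\bar X_{UU}$ in place of $\bar X$. We have $P\succeq P'\oplus0$ and $\det P=\det P'\det P_{SS}$. By (5) and Hadamard's inequality, $\det P_{SS}\le e^{|S|}$. Hence
$$\Gamma(P)\le\Gamma_U(P')+2|S|.$$
Because $P'^{-1}=(P^{-1})_{UU}$ and $P'\preceq P_{UU}$, the first two bounds in (5) also hold for $P'$.

*Taking the square root.* Let $L=P'^{1/2}$. Since $L-I\preceq\frac12(P'-I)$ and $\bar X\succeq0$,
$$\Gamma_U(L)\ge\tfrac12\Gamma_U(P').$$
Moreover, $L\succeq\sqrt{1-2\epsilon}\,I$ and $\sum_jL_{ij}^2=P'_{ii}\le1+2\epsilon$. It follows that
$$\sum_{j\ne i}L_{ij}^2\le4\epsilon,\qquad\mathrm{diag}(L_{ii})-L\preceq4\epsilon I.$$

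Set $Q=\big(I+\frac\gamma2(L-I)\big)\oplus I_S$. The corresponding $J'$ vanishes outside $U\times U$, where it equals
$$\tfrac\gamma4\,D^{-1/2}\big(\mathrm{diag}(L_{ii})-L\big)D^{-1/2}.$$
As $d_i\ge\gamma$ on $U$, we get $J'\in\mathcal J_\star$. By (8), concavity and (7),
$$g(J')\ge\tfrac\gamma8\,\Gamma_U(L)\ge\tfrac\gamma{16}\big(g(J)-2|S|\big).\qquad∎$$

**Proof of Theorem 3.** The inclusion $\mathcal J_\star\subseteq\mathcal F_2$ was shown in Section D.1. Let $J\in\mathcal F_\tau$ and $s=\epsilon/(2\log2\tau)\le1$. Theorem 1 gives $\lambda_{\max}(sJ)\le\epsilon$, and concavity gives $g(J)\le g(sJ)/s$.

For (a), apply Lemma 8 to $sJ$ with $\gamma=\frac12$. Every $i\in S$ has $\mu_i^2>\frac12$, so $|S|\le4I_0$. Then
$$g_0(J)=g(J)+I_0\le\frac{32\,G(\mathcal J_\star)+9I_0}{s}\le\frac{32}{s}\,G_0(\mathcal J_\star).$$

For (b), take $\gamma=\kappa$, so that $S$ is empty.

For (c), each $J\in\mathcal F_\tau^\pm$ has $\Vert J\Vert\le2\log2\tau$. This follows from Perron–Frobenius when $J$ is nonnegative, and otherwise from Theorem 1 applied to both $J$ and $-J$. Thus $\Vert sJ\Vert\le\epsilon$, and so $sJ\in\mathcal J_\star$. ∎

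**Proof of Corollary 4.** For $J\in\mathcal J_\star$ we have $|(Jx)_i|\le\sqrt N$. The optimal field satisfies $\mu_i=\mathbb E\tanh(h_i+(Jx)_i)$, and $|\mu_i|\le1-2/n$. Hence $|h_i|\le\sqrt N+\log n$.

Let $\Theta$ be the product of $\mathcal J_\star$ with this box. The spectral gap gives the mixing assumption of [5] on $\Theta$, with $\alpha=1-1/(2N)$ and $C=\max_{\Theta,x}p_{J,h}(x)^{-1/2}$. Here $\log C$ is polynomial in $N$ and $\log n$.

By [5, Theorem 5], projected gradient descent with sampled gradients minimizes $f$ over $\Theta$ to within $\eta$, with probability $1-\delta$. Its work is polynomial in $1/\eta$, $\log(1/\delta)$, $1/(1-\alpha)$, $\log C$, the diameter of $\Theta$ and the norm of the sufficient statistics. Now apply Theorem 3. ∎

## E Lower Bounds

**Proof of Theorem 5.** Write $N=2n$ and $p=\tau^{-2}$. The data consist of $n$ independent pairs, each equal to $(1,1)$ with probability $p$ and to $(-1,-1)$ otherwise.

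*The competitor.* Put the coupling $w=\frac12\log\tau$ on each pair. Two spins with correlation $r$ have relaxation time $1/(1-|r|)$. In any field, both regression slopes are at most $\tanh w$, so $|r|\le\tanh w$. Since (1) tensorizes, this bipartite matrix has $\tau(J)\le(1+e^{2w})/2\le\tau$, and it lies in $\mathcal F_\tau^\pm$.

As $e^{4w}=1/p$, fields can be chosen to give the four states of a pair the weights $1,p,p,p$, with weight one on $(-1,-1)$. The log-likelihood per pair is then at least $p\log p-3p$. For the independent model it is at most $2p\log p$. Therefore
$$G(\mathcal F_\tau^\pm)\ge np\,(2\log\tau-3)\ge np\log\tau.$$

*The convex set.* Let $J\in\mathcal J$ have average coupling $\bar w$ on the pairs. By (3), $g(J)\le4p(1-p)n\bar w$. It suffices to prove that $\bar w\le8$.

Suppose instead that $\bar w>8$. Averaging $J$ over the permutations that preserve the matching gives a member of $\mathcal J$ with coupling $\bar w$ on the pairs and a common value $b$ elsewhere. Split the pairs into two groups of $n$ variables each, and average again over permutations within the groups. The resulting $J'\in\mathcal J$ has coupling $b$ across the groups and
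$$b'=\frac{\bar w+(n-2)b}{n-1}$$
within them. In particular, $b'+|b|\ge\bar w/(n-1)$.

Let $\sigma_1,\sigma_2$ be the sums of the spins in the two groups. Up to an additive constant, the zero-field log-probability under $J'$ is
$$\tfrac{b'}2(\sigma_1^2+\sigma_2^2)+b\,\sigma_1\sigma_2.$$
Its maximum is at least $(b'+|b|)n^2$, while on $\{\sigma_1=0\}$ it is at most $\max(b',0)n^2/2$. The difference is at least $\frac12(b'+|b|)n^2\ge2N$. So $\pi:=\mathbb P[\sigma_1=0]\le2^Ne^{-2N}$.

Apply (1) to $\varphi=\mathrm{sign}\,\sigma_1$, which has variance $1-\pi$. Since $n$ is even, a flip changes $\varphi$ only by entering or leaving $\{\sigma_1=0\}$. The sum in (1) is therefore at most $N\pi$. For $N\ge8$ this gives $\tau(J',0)\ge(1-\pi)/(N\pi)>e^N$, a contradiction. ∎

**Proof of Theorem 6.** The construction uses the known representation of a Hadamard matrix of order $n=4^k$ as the sign pattern of a matrix of rank $3^k$.

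Let $s_1,\dots,s_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product one. Their inner products are $3$ when the indices agree and $-1$ otherwise. For $i,j\in\{1,2,3,4\}^k$, define
$$v(j)=s_{j_1}\otimes\dots\otimes s_{j_k},\qquad x_i(j)=\mathrm{sign}\big(v(i)\cdot v(j)\big).$$
The matrix $(x_i(j))$ is the $k$-th tensor power of $2I-\mathbf 1\mathbf 1^T$. For uniform $j$, the functions $x_i$ are therefore orthonormal, and their mean vector $\mu_x$ has norm one.

A circuit of $O(3^k)$ AND gates, with negations, computes $v(j)$ from the $2k$ bits of $j$. Let $y(j)$ list its nonconstant wires, including the inputs. The dataset consists of the $n$ points $(x(j),y(j))$.

*The competitor.* For bits $b_1,b_2,z$, the quadratic $b_1b_2-2(b_1+b_2)z+3z$ vanishes if $z=b_1b_2$, and is at least one otherwise. Let $\Xi(y)$ be the sum of these penalties over the gates, let $v$ be the vector of output wires, and set
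$$\mathcal H(x,y)=\sum_ix_i\,\big(v(i)\cdot v\big)-n3^k\,\Xi(y).$$
This is an integer-valued quadratic. It equals $6^k$ at every data point and is smaller everywhere else.

The Ising model proportional to $e^{N\mathcal H}$ thus gives each data point probability at least $1/(n+1)$, so its gain $g_0$ is $\Omega(4^k)$. Its couplings satisfy $\sum_{ij}|J_{ij}|\le n^{O(1)}$. Comparing both sides of (1) with those of a product measure gives $\log\tau(J)\le\sum_{ij}|J_{ij}|$. So $J\in\mathcal F_\tau$ with $\log\tau=n^{C_1}$, for an absolute constant $C_1$.

*The set $\mathcal J_\star$.* Let $J\in\mathcal J_\star$. Making the $x_i$ independent of each other and of $y$ in the definition of $\Phi_J$ shows that $R_J(\mu)\ge R_{J_{yy}}(\mu_y)$. By (3), $g_0(J)$ is then at most the sum of three contributions.

- The gain on the $y$ variables alone is at most $\log2$ per variable.
- The $x$ variables contribute at most $\Vert\mu_x\Vert^2-\frac12\mu_x^TJ_{xx}\mu_x\le1+\sqrt n$.
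- Each $y_l$ contributes a cross term $\sum_iJ_{li}\,\mathrm{Cov}(y_l,x_i)$. This is at most one, by the row constraint and Bessel's inequality.

Hence $0<I_0\le G_0(\mathcal J_\star)=O(3^k)$. The ratio $G_0(\mathcal F_\tau)/G_0(\mathcal J_\star)$ is $\Omega((4/3)^k)$, which exceeds a fixed positive power of $\log\tau$ for all large $k$. ∎
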